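# Optimal Constraint Violations for Online Convex Optimization with Unknown Demands and Feasible Sets Announced in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with a fixed number $K\ge2$ of long-term constraints of the form $h(x)+b_t\le0$. The convex map $h$ is known, the demands $b_t$ are adversarial, and every slot is feasible. The decision must also lie in a time-varying convex set, which is announced $L$ slots in advance. We prove that the minimax constraint violation has order

$$\min\Big\{\sqrt{V_x},\ \sqrt{V_g},\ \max\{T^{1/2}L^{-1/6},\,T^{1/3}\}\Big\},$$

up to an additive constant. Here $V_x$ is the path length of the per-slot minimizers and $V_g$ is the variation of the constraints. In particular, knowing the future feasible sets, with no information on future demands, lowers the worst-case violation from $\sqrt T$ to $T^{1/3}$. This holds for arbitrary convex sets in any decision dimension.

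If the losses are announced too, the dynamic regret obeys the same bound in $T$ and $L$. If they are hidden, we attain the minimax violation together with the optimal regret $O(1+V_x)$ in two cases: when $L=1$, and when $h$ is affine and the sets are polytopes of bounded dimension and description size. Under a per-slot Slater margin $\epsilon$, the smallest achievable backlog has order $\max\{\epsilon^{-1}L^{-1/3},\epsilon^{-1/2}\}$.

## 1 Introduction

In online convex optimization (OCO) with long-term constraints, an agent may violate a constraint in one slot and compensate later. Liu, Wu, Huang and Fang [1] gave a virtual-queue algorithm with dynamic regret $O(\max\{\sqrt{TV_x},V_g\})$ and violation $O(\max\{\sqrt T,V_g\})$. Their Remark 1 asserts that these bounds persist when the feasible set $\chi(t)$ changes with time, and their job scheduling application relies on this. In both of their applications, the constraint is a fixed function plus a time-varying demand.

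We ask how far these bounds can be improved. Two cases have easy answers (Section 2.2). For unrestricted constraints, a violation linear in $\min\{V_x,V_g\}$ is unavoidable. For demand-type constraints on a fixed set, the violation can be kept bounded.

This paper settles the order of the violation in the remaining case, demand-type constraints on moving sets. The answer depends on *how early the agent learns the sets*.

**Table 1.** Bounds against the per-slot minimizers, for fixed $K$. Here $V=\min\{V_x,V_g\}$ and $\rho=\max\{T^{1/2}L^{-1/6},T^{1/3}\}$. Additive constants are omitted.

| Reference | Constraints | Feasible sets | Regret | Violation |
|---|---|---|---|---|
| [1] | general | fixed (moving: asserted) | $O(\max\{\sqrt{TV_x},V_g\})$ | $O(\max\{\sqrt T,V_g\})$ |
| [2] | general | fixed | $O(\sqrt{T(1+V_x)})$ | $O(V_g)$ |
| [3] | general | fixed | $O(\sqrt{T(1+V_x)})$ | $O(\sqrt{T(1+V_x)})$ |
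| via [6] | demand-type | moving, convex | $O(\sqrt T)$, announced losses | $O(\sqrt T)$ |
| Thm. 1 | demand-type | moving, convex | $O(\rho)$, announced losses | $O(\rho)$ |
| Thm. 2, Case 1 | demand-type | moving, convex | $O(V_x)$ | $O(\sqrt V)$ |
| Thm. 2, Case 2 | affine demand-type | moving polytopes of bounded description | $O(V_x)$ | $O(\min\{\sqrt V,\rho\})$ |
| Thm. 3 | affine demand-type, $K=2$ | moving triangles | unrestricted | $\Omega(\min\{\sqrt V,\rho\})$ |

### 1.1 Prior work

**Time-varying constraints.** Dynamic regret under time-varying constraints was studied in [4] and then in [1]. Wang, Yan and Liu [2] removed the $\sqrt T$ term from the violation bound of [1]. Supantha and Sinha [3] gave bounds that do not involve $V_g$. Both papers control the stronger, cancellation-free violation, on a fixed feasible set. Demand-type constraints on a fixed set are studied in [5] under the name of perturbed constraints.

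**Moving sets.** Blackwell's argument [6], or equivalently the quadratic drift analysis of MaxWeight, gives violation $O(\sqrt T)$. Square-root lower bounds for sets revealed one at a time go back to Spencer's balancing games [7]. Andrews and Zhang [8] proved instability for adversarial channels with infinitely many rates. With finitely many channel states, tracking algorithms give bounded queues [8, 9], but the bounds depend on the number of states. Queueing with future information has been studied when arrivals are predicted [10]. Here arrivals are never predicted.

**Cube roots.** The exponent $1/3$ occurs in carpooling [11, 12] and in the variable-processor cup game [13]. There it comes from the combinatorial structure of the allowed moves. Balasundaram, Mahendran and Vaze [14] beat $\sqrt T$ for a different violation problem, in the plane, by comparing the areas and perimeters of nested sets. Our upper bound shares with [13, 14] the idea of playing two potentials against each other. We know of no earlier $o(\sqrt T)$ bound for arbitrary announced convex sets with adversarial demands.

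### 1.2 Contributions

All results concern demand-type constraints, feasible slots and fixed $K$.

- We prove violation $O(\rho)$ for arbitrary convex sets. The constant is polynomial in $K$ and independent of the decision dimension. The main step shows that one round of minimax dynamic programming changes a convex value function only on a thin set.
- We prove the matching lower bound $\Omega(\min\{\sqrt V,\rho\})$ for all $T$, $L$ and $V$. It holds for randomized algorithms, whatever their regret.
- For hidden losses, we obtain regret $O(1+V_x)$ with violation $O(\sqrt{1+V})$. For affine constraints and polytopes of bounded dimension and description size, the violation is also $O(\rho)$.
- We determine the order of the smallest backlog under a per-slot Slater margin. As $L$ grows, it falls from $1/\epsilon$ to $1/\sqrt\epsilon$.

The policies that use look-ahead rely on exact dynamic programming. We make no claim about their running time.

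## 2 Problem setup

### 2.1 Formulation

Fix a *look-ahead* $L\ge1$. At the start of slot $t$, the agent knows $\chi(1),\dots,\chi(t+L-1)$ and chooses $x_t\in\chi(t)$. It then observes the loss $f_t$ and the constraint

$$g_t(x)=h(x)+b_t\in\mathbb R^K .$$

The map $h$ is known from the start. The losses are *announced* if $f_t$ is revealed together with $\chi(t)$, and *hidden* otherwise.

Let $x_t^*$ minimize $f_t$ over $\{x\in\chi(t):g_t(x)\le0\}$. Ties are broken by a fixed rule, so the agent can compute $x_t^*$ after slot $t$. Following [1], define

$$\mathrm{Regret}=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad \mathrm{Vio}_k=\sum_{t=1}^Tg_{t,k}(x_t),$$

$$V_x=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|,\qquad V_g=\sum_{t=2}^T\|b_t-b_{t-1}\| .$$

Unmarked norms are Euclidean. We write $\mathrm{Vio}=\max_k[\mathrm{Vio}_k]_+$, $V=\min\{V_x,V_g\}$, and

$$\rho(T,L)=\max\{T^{1/2}L^{-1/6},\,T^{1/3}\}=\frac{\sqrt T}{\min\{T,L\}^{1/6}} .$$

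### 2.2 Assumptions

**Assumption 1.** Each $\chi(t)$ is a compact convex subset of a compact convex set $\chi\subset\mathbb R^n$ of diameter at most $R$. The functions $f_t$ and $h_1,\dots,h_K$ are convex and $G$-Lipschitz on $\chi$. Each $\chi(t)$ contains a point with $g_t\le0$.

By rescaling, we take $G=R=1$ in the upper bounds. Our hard instances have $G,R\le\sqrt2$. The next assumption is used only in Case 2 of Theorem 2.

**Assumption 2.** The map $h$ is affine, and each $\chi(t)$ is defined by at most $M$ linear inequalities.

Three folklore observations delimit the problem. Let $\sigma_t$ be independent uniform signs for $N$ slots, held constant afterwards.

1. For unrestricted constraints, take $g_t(x)=1-\sigma_tx$ on $[-1,1]$. The expected violation is at least $N$, while both variations are at most $2N$.
2. For hidden losses, take $f_t(x)=\sigma_tx$ on $[0,1]$. The expected regret is at least $N/2$, while $V_x\le N$. So regret $O(1+V_x)$ is optimal.
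3. For demand-type constraints on a fixed set, play $x_t=x_{t-1}^*$. Then $g_t(x_t)\le h(x_{t-1}^*)-h(x_t^*)$, which telescopes to a bounded violation.

## 3 Algorithm

### 3.1 Tracking with look-ahead

Our main tool is a strategy for the following *tracking game*. Compact convex sets $S_t\subset\mathbb R^d$ are announced with look-ahead $L$. In slot $t$ the player picks $y_t\in S_t$, and then the adversary picks a target $z_t\in S_t$. The player wants to keep $q_t=\sum_{s\le t}(z_s-y_s)$ small.

For a convex $\Phi:\mathbb R^d\to\mathbb R$, define

$$(\mathcal C_S\Phi)(q)=\min_{y\in S}\max_{z\in S}\Phi(q+z-y).$$

This is the closing operation of mathematical morphology. Iterations of similar operators appear in [15]. The function $\mathcal C_S\Phi$ is convex, being a partial minimum of a jointly convex function. Taking $z=y$ shows that $\mathcal C_S\Phi\ge\Phi$.

> **Algorithm 1 (look-ahead tracker).** Split time into consecutive blocks, the $i$-th of length $\min\{2^{i-1},L\}$. In a block $s+1,\dots,s+\ell$:
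>
> 1. Set $\Phi_\ell=\|\cdot\|^2$ and $\Phi_{j-1}=\mathcal C_{S_{s+j}}\Phi_j$ for $j=\ell,\dots,1$.
> 2. In slot $t=s+j$, choose $y_t\in\arg\min_{y\in S_t}\max_{z\in S_t}\Phi_j(q_{t-1}+z-y)$.

If the sequence of sets ends inside a block, we pad it with singletons.

### 3.2 Hidden losses

With hidden losses, we control the regret by keeping $x_t$ close to $x_{t-1}^*$. Algorithm 2 combines the tracker with a queue rule. The queue rule is built from standard ingredients: an optimistic prediction [16], a multiplicative weight, and a lazily updated reference sequence [17].

Fix any $x_0^*\in\chi$ and set $\beta_0=-h(x_0^*)$. After each slot, let $\beta_t$ be the coordinatewise projection of $\beta_{t-1}$ onto the nonempty box $[b_t,-h(x_t^*)]$. Write

$$p_t=\|x_t^*-x_{t-1}^*\|,\qquad e_t=\|x_t-x_{t-1}^*\| .$$

Under Assumption 2, consider the lifted polytope

$$P_t=\{(x,s):x\in\chi(t),\ \|x-x_{t-1}^*\|_\infty\le s\le1\}\subset\mathbb R^{n+1}.$$

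The agent does not know $P_t$ in advance, but it knows the normals of its at most $M+2n+1$ inequalities. For every $n$ linearly independent normals, take a unit vector $v$ orthogonal to them. Let $Z_t$ be the Minkowski sum of the segments $[-v,v]$. Then $Z_t$ is known as soon as $\chi(t)$ is. Lemma 5 gives $Z_t=P_t+P_t'$ for a compact convex set $P_t'$.

> **Algorithm 2.** Start with $Q=0\in\mathbb R^K$, $\nu=1$ and $W=0$. Under Assumption 2, also run Algorithm 1 on the sets $Z_t$. Slot $t$ is a *tracker slot* if Assumption 2 holds and $W>\rho(t,L)^2$. Otherwise it is a *queue slot*.
>
> - **Queue slot.** Play a minimizer over $\chi(t)$ of
> $$\tfrac12\big\|[Q+h(x)+\beta_{t-1}]_+\big\|^2+\tfrac\nu2\|x-x_{t-1}^*\| .$$
> Then update
> $$Q\leftarrow[Q+h(x_t)+\beta_t]_+,\qquad \nu\leftarrow\nu\big(1+\tfrac12(e_t-p_t)\big),\qquad W\leftarrow W+\|\beta_t-\beta_{t-1}\|^2 .$$
> If the tracker is running, give it the target $z_t=y_t$.
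> - **Tracker slot.** Write $y_t=(x_t,s_t)+y_t'$ with $(x_t,s_t)\in P_t$ and $y_t'\in P_t'$. Play $x_t$. Give the tracker the target $z_t=(x_t^*,\|x_t^*-x_{t-1}^*\|_\infty)+y_t'\in Z_t$.

## 4 Results

### 4.1 Main results

**Theorem 1.** Under Assumption 1, there is a deterministic policy with look-ahead $L$ such that, for every $T$ and every demand sequence,

$$\mathrm{Vio}\le10(K+1)^{13/6}\rho(T,L).$$

If the losses are announced, the regret of the policy satisfies the same bound.

**Theorem 2.** Let the losses be hidden. Under Assumption 1, Algorithm 2 has $\mathrm{Regret}=O(1+V_x)$, and its violation is bounded as follows.

- (Case 1) For every $L\ge1$, $\mathrm{Vio}=O(\sqrt{1+V})$. If only queue slots are used, the constants depend only on $K$.
- (Case 2) Under Assumption 2, $\mathrm{Vio}=O(\min\{\sqrt{1+V},\rho(T,L)\})$. The constants depend only on $K$, $n$ and $M$.

**Theorem 3.** Let $T,L\ge1$ and $V_0\ge0$, and put $H=\lfloor\min\{\sqrt{V_0}/2,\ \rho(T,L)/3\}\rfloor$. For every randomized policy with look-ahead $L$, there are instances of the following two kinds. Both are fixed before play and have $V_x=V_g\le V_0$.

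- (a) $K=n=2$, each $\chi(t)$ is a triangle, $g_t(x)=b_t-x$, the loss is always $x_1+x_2$, and $\mathbb E\,\mathrm{Vio}\ge H/64$.
- (b) $K=n=1$, $\chi(t)=[0,1]$, $g_t(x)=b_t-x$, the losses are linear and announced, and $\mathbb E[\mathrm{Regret}+\mathrm{Vio}]\ge H/32$.

Theorem 1, Case 1 of Theorem 2 and Theorem 3(a) together give the minimax rate in the abstract. They also locate the range in which look-ahead is useful. When $V\le T^{2/3}$, the rate is $\sqrt V$ for every $L$. For larger $V$, look-ahead starts to help at $L\approx(T/V)^3$. From there on the violation decays as $L^{-1/6}$, until it reaches $T^{1/3}$.

The lemmas below are proved in the Appendix.

**Proof of Theorem 1.** Blackwell's argument shows that one application of $\mathcal C_S$ costs at most $1$ in the quadratic potential. We show that $\ell$ applications cost only $O(\ell^{2/3})$. The reason is that each application leaves the function unchanged at most points.

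**Lemma 1 (thin support).** Let $\Phi:\mathbb R^d\to\mathbb R$ be convex, and let $S$ be compact and convex with diameter at most $1$. In every axis-parallel cube of side $a$, the set $\{\mathcal C_S\Phi>\Phi\}$ has volume at most $d\,a^{d-1}$.

An increment with thin support can be large only if its gradient is large. Convexity limits the total gradient energy of all the increments. Balancing these two facts gives the key estimate.

**Lemma 2 (cost of a block).** Let $S_1,\dots,S_\ell\subset\mathbb R^d$ be compact convex sets of diameter at most $1$. Then, everywhere on $\mathbb R^d$,

$$\mathcal C_{S_1}\cdots\mathcal C_{S_\ell}\|\cdot\|^2\ \le\ \|\cdot\|^2+25\,d^{10/3}\ell^{2/3}.$$

**Lemma 3 (tracking error).** If every $S_t$ has diameter at most $\Delta$, then Algorithm 1 ensures $\|q_t\|\le10\,d^{5/3}\Delta\,\rho(t,L)$ for all $t$.

Suppose first that the losses are announced. Run Algorithm 1 on

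$$S_t=\operatorname{conv}\{(f_t(x),h(x)):x\in\chi(t)\}\subset\mathbb R^{K+1},$$

which has diameter at most $\sqrt{K+1}$. Write $y_t$ as a convex combination $\sum_i\alpha_i(f_t(x^i),h(x^i))$, and play $x_t=\sum_i\alpha_ix^i$. Use the target $z_t=(f_t(x_t^*),h(x_t^*))$.

By convexity and $b_t\le-h(x_t^*)$,

$$\big(f_t(x_t)-f_t(x_t^*),\ g_t(x_t)\big)\le y_t-z_t$$

coordinatewise. Summing over $t$ and applying Lemma 3 gives both bounds. If the losses are hidden, omit the first coordinate. ∎

**Proof of Theorem 2.** We need one lemma for each type of slot.

**Lemma 4 (queue slots).** At all times, $W\le K(2+V)$. With sums taken over the queue slots so far,

$$\sum g_{t,k}(x_t)\le\sqrt{2+W}\quad\text{for every }k,\qquad \sum e_t\le3\sum p_t+\tfrac32W .$$

The next lemma is a special case of the classical criterion for Minkowski summands [18, Section 3.2].

**Lemma 5.** Let $P\subset\mathbb R^d$ be a polytope. Suppose that each edge of $P$ has length at most $2$ and is parallel to one of the unit vectors $v_1,\dots,v_J$. Then $\sum_i[-v_i,v_i]=P+P'$ for some compact convex set $P'$.

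The regret in slot $t$ is at most $e_t+p_t$, and $\sum_{t=1}^Tp_t\le1+V_x$. By Lemma 4, the queue slots contribute $O(1+V_x)$ to the regret and $O(\sqrt{1+V})$ to the violation. This proves the claims when only queue slots are used.

Now let Assumption 2 hold. Each increment of $W$ is at most $K$ (see the proof of Lemma 4). Hence the switching rule keeps $W\le\rho(T,L)^2+K$, and the queue slots also contribute $O(\rho(T,L))$ to the violation.

Each edge of $P_t$ is orthogonal to $n$ linearly independent normals and has length at most $\sqrt2$. So Lemma 5 applies, and the tracker slots are well defined. The diameter of $Z_t$ is at most $2\binom{M+2n+1}{n}$.

Let $t'$ be the last tracker slot, if there is one. Then $\rho(t',L)^2<W\le K(2+V)$, so Lemma 3 gives

$$E:=\|q_{t'}\|=O(\rho(t',L))=O\big(\min\{\sqrt{1+V},\rho(T,L)\}\big).$$

With sums taken over the tracker slots,

$$\Big\|\sum(x_t-x_t^*)\Big\|\le E,\qquad \sum e_t\le\sqrt n\sum s_t\le\sqrt n\Big(\sum p_t+E\Big).$$

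Since $h$ is affine and $g_t(x_t)\le h(x_t)-h(x_t^*)$, these slots add at most $E$ to each violation. They add $O(1+V_x+E)=O(1+V_x)$ to the regret. ∎

**Proof of Theorem 3.** We weight the constraints by a random price that is a martingale, a device from repeated games with incomplete information [19]. The adversary gains whenever the price moves while the agent is indifferent between two actions. Because the sets are announced early, the adversary cannot aim them at the current price. It therefore sweeps through all the likely prices.

*Construction.* The case $H=0$ is trivial. The construction works for any integer $H\ge1$. Set

$$\tau=\frac1{8H},\qquad \kappa=\lceil L^{1/3}\rceil,\qquad a=2\min\{\kappa,H\},\qquad m=2a+1,\qquad D=\Big\lceil\frac{L-1}m\Big\rceil .$$

Then

$$m\le\min\{9L^{1/3},\,5H\}.\tag{1}$$

There are $H^2$ *sweeps* of $m$ slots each. The price is $u_t=3/4$ for $t\le0$. Sweep $j$ has center $c_j=3/4$ if $\kappa\ge H$, and center $c_j=u_{(j-1-D)m}$ otherwise. During this sweep, $\theta_t$ runs in increasing order through

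$$c_j-a\tau,\ \ c_j-(a-1)\tau,\ \ \dots,\ \ c_j+a\tau,$$

with each value clipped to $[1/2,1]$.

Call slot $t$ *active* if it is the first slot of its sweep with $\theta_t=u_{t-1}\notin\{1/2,1\}$. In an active slot, $u_t=u_{t-1}+\tau\sigma_t$, where the $\sigma_t$ are independent uniform signs. In all other slots, $u_t=u_{t-1}$. After the last sweep, $\theta_t$ and $u_t$ stay constant. Thus $u_t$ is a martingale on the grid $(3/4+\tau\mathbb Z)\cap[1/2,1]$.

For (a), let

$$\chi(t)=\{x\ge0:\ x_1+x_2/\theta_t\le1\},\qquad b_t=\begin{cases}(1,0),&u_t>\theta_t,\\ (0,\theta_t),&u_t\le\theta_t.\end{cases}$$

Then $b_t\in\chi(t)$ and $x_t^*=b_t$.

*Budgets.* By (1), the value of $H$ in the theorem satisfies $mH^2\le T$. Within a sweep, $b_t$ first equals $(1,0)$ and then equals $(0,\theta_t)$, where either phase may be empty. Counting its first step, each sweep adds at most $2\sqrt2+1/2<4$ to the variation. So $V_x=V_g\le4H^2\le V_0$.

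*Information.* Let $\mathcal F_t$ be generated by $\sigma_1,\dots,\sigma_t$ and the agent's random seed. If slot $s$ lies in sweep $j$, then $(j-1-D)m\le s-L$. So $\theta_s$ is $\mathcal F_{s-L}$-measurable. It follows that $x_t$ is $\mathcal F_{t-1}$-measurable, despite the look-ahead.

*Active slots.* Sweep $j$ contains an active slot unless its initial price lies in $\{1/2,1\}$ or is farther than $a\tau$ from $c_j$. The price makes at most one step per sweep. By Chebyshev's inequality, the first event has probability at most $H^2\tau^2/(2H\tau)^2=1/4$.

The second event is impossible if $\kappa\ge H$. Otherwise $D\le\kappa^2$, and its probability is at most $D/a^2\le1/4$. So the expected number of active slots is at least $H^2/2$.

*Gain.* Let $\lambda_t=(u_t,1)$. Then $\lambda_t\cdot b_t=\max\{u_t,\theta_t\}$ and $\lambda_{t-1}\cdot x_t\le\max\{u_{t-1},\theta_t\}$. By the martingale property,

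$$\begin{aligned}\mathbb E[\lambda_T\cdot(b_t-x_t)]&=\mathbb E[\lambda_t\cdot b_t-\lambda_{t-1}\cdot x_t]\\&\ge\mathbb E\big[\max\{u_t,\theta_t\}-\max\{u_{t-1},\theta_t\}\big]=\frac\tau2\Pr(t\text{ is active}).\end{aligned}\tag{2}$$

Summing over $t$ gives $\mathbb E[u_T\mathrm{Vio}_1+\mathrm{Vio}_2]\ge H/32$. Therefore

$$\mathbb E\,\mathrm{Vio}\ge H/64\qquad\text{whenever }T\ge mH^2.\tag{3}$$

Some fixed realization of the signs does at least as well, which proves (a).

For (b), use the same $u_t$ and $\theta_t$, with $f_t(x)=\theta_tx$ and $b_t=\mathbf 1\{u_t>\theta_t\}$. Again $x_t^*=b_t$, and

$$\mathrm{Regret}+u_T\mathrm{Vio}_1=\sum_t(u_T-\theta_t)(b_t-x_t).$$

The $t$-th term has expectation at least $\mathbb E\big[[u_t-\theta_t]_+-[u_{t-1}-\theta_t]_+\big]$. This equals the right side of (2), so summing proves (b). ∎

### 4.2 Slater condition

The bounded-violation theorem of [1] needs a common Slater point whose margin exceeds the per-slot change of the constraints. Moving sets need not share such a point, so we use a weaker condition.

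**Assumption 3.** For a known $\epsilon\in(0,1]$, each $\chi(t)$ contains a point $\hat x_t$ with $g_t(\hat x_t)\le-\epsilon\mathbf 1$.

We measure the largest physical queue,

$$\mathrm{Backlog}=\max_k\ \max_{1\le t_1\le t_2\le T}\Big[\sum_{t=t_1}^{t_2}g_{t,k}(x_t)\Big]_+ ,$$

and we set $\Lambda(\epsilon,L)=\max\{\epsilon^{-1}L^{-1/3},\epsilon^{-1/2}\}$.

**Theorem 4.** Consider instances that satisfy Assumptions 1 and 3.

- (a) For every $\gamma\in(0,1]$, some policy has $\mathrm{Backlog}=O(\Lambda(\gamma\epsilon,L))$ for all $T$. With announced losses, it also has $\mathrm{Regret}\le2\gamma T+O(\Lambda(\gamma\epsilon,L))$. The constants depend only on $K$.
- (b) Let $T\ge\Lambda(\epsilon,L)/\epsilon$. For every randomized policy, some instance with $K=n=2$ has $\mathbb E\,\mathrm{Backlog}\ge\frac1{128}\lfloor\Lambda(\epsilon,L)/1152\rfloor$.

Taking $\gamma=1$ shows that the smallest achievable backlog has order $\Lambda(\epsilon,L)$. For fixed $\gamma$ the regret bound in (a) is linear in $T$, so it is not comparable with Theorem 2 of [1].

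**Proof of Theorem 4.** (a) Let $c=10(K+1)^{13/6}$, $\eta=\gamma\epsilon$ and $N=\lceil c^2\Lambda(\eta,L)/\eta\rceil$. Then $c\,\rho(N,L)\le\eta N$.

Run the policy of Theorem 1, restarting it every $N$ slots. In its targets, replace $x_t^*$ by $\tilde x_t=(1-\gamma)x_t^*+\gamma\hat x_t$, which can be computed after slot $t$. This point satisfies $g_t(\tilde x_t)\le-\eta\mathbf 1$ and $f_t(\tilde x_t)\le f_t(x_t^*)+\gamma$.

The tracking error in a run never exceeds $\eta N$. So a complete run adds at most $0$ to each violation, and any part of a run adds at most $2\eta N$. An interval meets at most two runs partially. Hence $\mathrm{Backlog}\le4\eta N=O(\Lambda(\eta,L))$. The regret is at most $\gamma T+\eta N\lceil T/N\rceil\le2\gamma T+\eta N$.

(b) Take the instance of Theorem 3(a) with $H=\lfloor\Lambda(\epsilon,L)/1152\rfloor$, and lower every demand by $\epsilon\mathbf 1$. The original demand then serves as $\hat x_t$.

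By (1), $\epsilon mH\le1/128$, so $mH^2\le T$. By (3), the expected violation at time $mH^2$ is at least $H/64-\epsilon mH^2\ge H/128$. ∎

### 4.3 Unknown time horizon $T$

None of our policies uses $T$, $V_x$ or $V_g$. The block lengths of Algorithm 1 grow without resetting $q_t$, and Algorithm 2 switches using only the current time and the observed $W$. All the upper bounds therefore hold at every horizon simultaneously.

## 5 Applications

### 5.1 Online network resource allocation

In the cloud model of [1, 4], the constraint is $Ax+b_t\le0$, where $A$ is a node incidence matrix and $b_t$ is the arriving load. Suppose that prices and link capacities are published in advance, and that each slot's load can be served in that slot.

On a fixed network, Theorem 1 gives regret and violation $O(T^{1/3})$ for arbitrary loads. This includes loads with $V_x,V_g=\Theta(T)$, for which the bounds of [1–3] are linear. By Theorem 3(b), the larger of regret and violation cannot have smaller order, even for a single server.

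### 5.2 Online job scheduling

Let $K$ job classes share one server. In slot $t$ the server processes class $k$ at a bounded speed $\theta_{t,k}>0$, so $\chi(t)=\{x\ge0:\sum_kx_k/\theta_{t,k}\le1\}$. These are also the rate regions of the wireless downlink in [8].

With margin $\epsilon$ and only the current speeds known, the smallest worst-case backlog has order $1/\epsilon$. By Theorem 4, announcing the speeds $\epsilon^{-3/2}$ slots ahead reduces it to order $1/\sqrt\epsilon$. Longer notice gives no further gain in order.

## 6 Conclusion and future work

For a fixed number of demand-type constraints on moving feasible sets, we determined the minimax violation as a joint function of the horizon, the two variations and the look-ahead. Three questions remain.

1. With hidden losses and general convex sets, we do not know whether violation $O(\rho)$ and regret $O(1+V_x)$ can always be attained together. Theorem 2 uses Assumption 2 for this.
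2. We have not determined the optimal dependence on $K$.
3. It would be useful to replace the dynamic program by a simple rule with the same guarantee.

## Appendix A: Proofs for Section 4.1

### A.1 Proof of Lemma 1

Let $C$ be a closed cube of side $a$. The claim is trivial for $a\le1$, so assume $a>1$. The set $S$ lies in an axis-parallel unit cube. Hence there is a cube $A$ of side $a-1$ with $A+S\subset C$.

Let $s_1,s_2,\dots$ be dense in $S$, and fix $m$. For $p\in A$, let $i(p)$ be the smallest index that maximizes $\Phi(p+s_i)$ over $i\le m$. Define

$$\pi_m(p)=p+s_{i(p)}.$$

We claim that $\pi_m$ is injective. Suppose that $\pi_m(p)=\pi_m(p')=q$ with $p\ne p'$. Then the two indices differ, say $i=i(p)<j=i(p')$. By their definition,

$$\Phi(p+s_j)\le\Phi(q),\qquad \Phi(p'+s_i)<\Phi(q).$$

The midpoint of $p+s_j$ and $p'+s_i$ is $q$, which contradicts convexity.

The map $\pi_m$ is injective, and it is a translation on each of finitely many Borel pieces. So $\pi_m(A)\subset C$ has volume $(a-1)^d$. By the reverse Fatou lemma, the set of points that lie in infinitely many $\pi_m(A)$ has volume at least $(a-1)^d$.

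Let $q$ be such a point. For infinitely many $m$, there is $y_m\in S$ with $\Phi(q+s_i-y_m)\le\Phi(q)$ for all $i\le m$. Let $y\in S$ be a limit point of the $y_m$. By continuity and density, $\Phi(q+z-y)\le\Phi(q)$ for all $z\in S$. Thus $\mathcal C_S\Phi(q)=\Phi(q)$.

The remaining points of $C$ have volume at most $a^d-(a-1)^d\le d\,a^{d-1}$. ∎

### A.2 Proof of Lemma 2

Put $\Phi_\ell=\|\cdot\|^2$ and $\Phi_{j-1}=\mathcal C_{S_j}\Phi_j$. Define

$$\psi_j=\Phi_j-\|\cdot\|^2,\qquad \phi_j=\psi_{j-1}-\psi_j\ge0,\qquad B=\sup\psi_0 .$$

Then $0=\psi_\ell\le\dots\le\psi_0\le B$. We must show that $B\le25d^{10/3}\ell^{2/3}$.

**Step 1: preliminary bounds.** If $y$ maximizes $q\cdot y$ over $S_j$, then $\|q+z-y\|^2\le\|q\|^2+1$ for all $z\in S_j$. By induction, $B\le\ell$.

If $B<32d^5$, then $B\le(32d^5)^{1/3}\ell^{2/3}$, and we are done. So assume $B\ge32d^5$, and set

$$r=\sqrt{B/(8d^3)}\ \ge\ 2d .$$

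At a point of differentiability, convexity of $\Phi_j$ gives

$$B\ge\psi_j(q+v)\ge\psi_j(q)+\nabla\psi_j(q)\cdot v-\|v\|^2\qquad\text{for all }v.$$

Taking $v=\nabla\psi_j(q)/2$ yields

$$\|\nabla\psi_j\|\le2\sqrt B\quad\text{almost everywhere}.\tag{4}$$

In particular, all the $\psi_j$ and $\phi_j$ are bounded and Lipschitz.

**Step 2: a weight.** Choose $q_0$ with $\psi_0(q_0)\ge3B/4$. Consider the probability density

$$w(q)=\frac{e^{-\|q-q_0\|_\infty/r}}{2^d\,d!\,r^d}.$$

It has mean $q_0$, and $\|\nabla w\|=w/r$ almost everywhere. Under $w$, the variable $\|q-q_0\|_\infty$ has a Gamma distribution with second moment $d(d+1)r^2$. Hence $\int\|q-q_0\|^2w\le2d^3r^2=B/4$.

Jensen's inequality for $\Phi_0$ now gives

$$\Gamma:=\sum_{j=1}^\ell\int\phi_jw=\int\psi_0w\ \ge\ \psi_0(q_0)-\frac B4\ \ge\ \frac B2 .\tag{5}$$

**Step 3: each increment is controlled by its gradient.** We have

$$e^{-\|q-q_0\|_\infty/r}=\int_0^\infty r^{-1}e^{-s/r}\,\mathbf 1\{\|q-q_0\|_\infty\le s\}\,ds .$$

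Applying Lemma 1 to each of these cubes gives

$$\int_{\{\phi_j>0\}}w\ \le\ \frac1{2^dd!\,r^d}\int_0^\infty r^{-1}e^{-s/r}\,d\,(2s)^{d-1}\,ds=\frac1{2r}.\tag{6}$$

Next, tile $\mathbb R^d$ by cubes $C$ of side $2d$. By Lemma 1, $\phi_j$ vanishes on at least half of each cube. By Cauchy–Schwarz, its mean $\bar\phi$ on $C$ satisfies $|C|\bar\phi^2\le\frac12\int_C\phi_j^2$.

The Poincaré inequality on a cube of side $a$ states that $\int_C(\phi-\bar\phi)^2\le(a/\pi)^2\int_C\|\nabla\phi\|^2$. Therefore

$$\int_C\phi_j^2\le2\int_C(\phi_j-\bar\phi)^2\le d^2\int_C\|\nabla\phi_j\|^2 .$$

Since $r\ge2d$, the weight $w$ varies by a factor of at most $e$ on each cube. So $\int\phi_j^2w\le e\,d^2\int\|\nabla\phi_j\|^2w$. Combining this with (6) by Cauchy–Schwarz,

$$\Big(\int\phi_jw\Big)^2\le\frac{e\,d^2}{2r}\int\|\nabla\phi_j\|^2w .\tag{7}$$

**Step 4: the total gradient energy is small.** Since $\Phi_{j-1}$ is convex, every mollification of $\psi_{j-1}$ has Laplacian at least $-2d$. The function $\phi_jw$ is nonnegative and Lipschitz, and both it and its gradient decay exponentially. Integrating by parts and passing to the limit, using (4), gives

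$$\int\nabla\psi_{j-1}\cdot\nabla(\phi_jw)\le2d\int\phi_jw .$$

By (4) and $\|\nabla w\|=w/r$, it follows that

$$\int(\nabla\psi_{j-1}\cdot\nabla\phi_j)\,w\le\Big(2d+\frac{2\sqrt B}r\Big)\int\phi_jw\le8d^{3/2}\int\phi_jw .$$

Because $\psi_j=\psi_{j-1}-\phi_j$, we have

$$\|\nabla\phi_j\|^2=\|\nabla\psi_j\|^2-\|\nabla\psi_{j-1}\|^2+2\nabla\psi_{j-1}\cdot\nabla\phi_j .$$

Integrate this against $w$ and sum over $j$. Since $\psi_\ell=0$, the first two terms telescope to $-\int\|\nabla\psi_0\|^2w\le0$. Hence

$$\sum_{j=1}^\ell\int\|\nabla\phi_j\|^2w\le16\,d^{3/2}\,\Gamma .\tag{8}$$

**Step 5: conclusion.** By Cauchy–Schwarz, (7) and (8),

$$\Gamma^2\le\ell\sum_j\Big(\int\phi_jw\Big)^2\le\frac{8e\,d^{7/2}\,\ell}{r}\,\Gamma .$$

With (5), this gives $Br\le16e\,d^{7/2}\ell$. Substituting the value of $r$,

$$B^{3/2}\le16e\sqrt8\,d^5\ell\le125\,d^5\ell .$$

So $B\le25\,d^{10/3}\ell^{2/3}$. ∎

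### A.3 Proof of Lemma 3

By scaling, take $\Delta=1$. In a block $s+1,\dots,s+\ell$, the choice of $y_t$ ensures $\Phi_j(q_{s+j})\le\Phi_{j-1}(q_{s+j-1})$. By Lemma 2,

$$\|q_{s+j}\|^2\le\Phi_j(q_{s+j})\le\Phi_0(q_s)\le\|q_s\|^2+25d^{10/3}\ell^{2/3}.$$

It remains to sum $\ell^{2/3}$ over the blocks that have started by time $t$. Let $\mu=\min\{t,L\}$.

The blocks shorter than $L$ have lengths that are distinct powers of two, each at most $\mu$. They contribute at most $3\mu^{2/3}\le3t\mu^{-1/3}$. The $i$-th block of length $L$ starts no earlier than slot $iL$. So these blocks contribute at most $tL^{-1/3}\le t\mu^{-1/3}$.

Hence $\|q_t\|^2\le100\,d^{10/3}\,t\mu^{-1/3}=100\,d^{10/3}\rho(t,L)^2$. ∎

### A.4 Proof of Lemma 4

**The bound on $W$.** Fix a coordinate $k$ and drop it from the notation. The interval $I=-h(\chi)$ has length at most $1$. The point $\beta_t$ lies between $\beta_{t-1}$ and $-h(x_t^*)$. By induction $\beta_t\in I$, so $|\beta_t-\beta_{t-1}|\le1$.

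For any sequence $c_t\in[b_t,-h(x_t^*)]\cap I$, the projection satisfies

$$|\beta_t-\beta_{t-1}|+|\beta_t-c_t|=|\beta_{t-1}-c_t|\le|\beta_{t-1}-c_{t-1}|+|c_t-c_{t-1}|\qquad(t\ge2).$$

Summing gives $\sum_{t\ge1}|\beta_t-\beta_{t-1}|\le2+\sum_{t\ge2}|c_t-c_{t-1}|$.

The choice $c_t=-h(x_t^*)$ bounds the right side by $2+V_x$. The choice $c_t=\max\{b_t,\min I\}$ bounds it by $2+V_g$. Summing over the coordinates gives $W\le K(2+V)$.

**The drift.** Let $\Xi(y)=\frac12\|[y]_+\|^2$. This function is convex and coordinatewise nondecreasing, and its gradient is $1$-Lipschitz. In a queue slot, put $Y=Q+h(x_t)+\beta_{t-1}$ and $\lambda=\nabla\Xi(Y)=[Y]_+$.

For $\alpha\in[0,1]$, the objective at $x_t+\alpha(x_t^*-x_t)$ is at most

$$\Xi\big(Y+\alpha(h(x_t^*)-h(x_t))\big)+\tfrac\nu2\big(e_t+\alpha(p_t-e_t)\big),$$

with equality at $\alpha=0$. Since $x_t$ is a minimizer, the derivative of this expression at $0$ is nonnegative. Together with $h(x_t^*)+\beta_t\le0$, this gives

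$$\lambda\cdot(h(x_t)+\beta_t)\le\tfrac\nu2(p_t-e_t).$$

Let $\delta=\beta_t-\beta_{t-1}$. By smoothness and then by convexity,

$$\Xi(Y+\delta)\le\Xi(Y)+\lambda\cdot\delta+\tfrac12\|\delta\|^2\le\Xi(Q)+\lambda\cdot(h(x_t)+\beta_t)+\tfrac12\|\delta\|^2 .$$

So a queue slot increases $\frac12\|Q\|^2+\nu$ by at most $\frac12\|\delta\|^2$. At all times, therefore,

$$\tfrac12\|Q\|^2+\nu\le1+\tfrac12W .$$

**The two bounds.** We have $\nu>0$, because $e_t,p_t\in[0,1]$. Since $b_t\le\beta_t$, the sum of $g_{t,k}(x_t)$ over the queue slots is at most $Q_k\le\sqrt{2+W}$.

Finally,

$$\ln\big(1+\tfrac12(e_t-p_t)\big)\ge\ln(1+e_t/2)+\ln(1-p_t/2)\ge e_t/3-p_t .$$

Summing over the queue slots and using $\ln\nu\le W/2$ gives $\sum e_t\le3\sum p_t+\frac32W$. ∎

### A.5 Proof of Lemma 5

Let $\sigma_P$ be the support function of $P$. The function

$$F(u)=\sum_i|u\cdot v_i|-\sigma_P(u)$$

is continuous and positively homogeneous. We show that it is convex.

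Almost every line avoids the normal cones of the faces of $P$ of dimension at least two, because these cones have codimension at least two. Take such a line, with direction $\xi$.

Along it, the slope of $\sigma_P$ jumps only at points $u$ that expose an edge of $P$. If this edge is parallel to $v_i$, then $u\cdot v_i=0$ and the jump is at most $2|v_i\cdot\xi|$. At the same point, the slope of $|u\cdot v_i|$ jumps by exactly $2|v_i\cdot\xi|$.

So $F$ is convex on almost every line, and by continuity it is convex. It is therefore the support function of a compact convex set $P'$, and $P+P'=\sum_i[-v_i,v_i]$. ∎
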